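# Minimizing the sum of the k largest functions by branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ogryczak and Tamir proved that, for fixed $d$, the sum of the $k$ largest of $n$ linear functions can be minimized over an intersection of $p$ half-spaces in $\mathbb{R}^d$ in deterministic $O(n+p)$ time. Their proof invokes Zemel's algorithm, which locates the optimum by means of a recursive hyperplane oracle. We give a short, self-contained proof that needs no such oracle. We run depth-first branch and bound on a decision tree that merely evaluates the objective, and we show that convexity leaves only polynomially many nodes to visit at each depth. The proof also covers the $l_1$ and $l_\infty$ $k$-centrum problems in fixed dimension.

*Keywords:* Algorithms; Computational geometry; k-largest; k-centrum; Branch and bound

## 1. Introduction

Let $g_1,\dots,g_n$ be affine functions on $\mathbb{R}^d$, let $Q\subseteq\mathbb{R}^d$ be the intersection of $p$ closed half-spaces, and let $1\le k\le n$. We seek a point of $Q$ at which the sum of the $k$ largest values $g_i(x)$ is least. Improving a randomized bound of Tokuyama [13], Ogryczak and Tamir [10] showed that $O(n+p)$ deterministic time suffices for fixed $d$ and arbitrary $k$. They did so by reducing the problem to a class of linear programs that Zemel [14] had solved with the method of Megiddo [8].

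That method has two parts. A pairing argument finds the position of an unknown point relative to many hyperplanes from its position relative to a few. An oracle then tells on which side of a given hyperplane the optimum lies. The oracle solves the problem recursively on the hyperplane, and then solves auxiliary problems built from the constraints that are tight at the solution. It must also deal with restrictions that are infeasible or unbounded, and with hyperplanes that contain an optimum.

We keep the pairing argument, with a complete proof, and remove the oracle. Pairing gives a decision tree that evaluates the objective, in which the work per node decreases geometrically with the depth. We search this tree by branch and bound, always trying the answer "zero" first. Correctness follows as for any branch and bound method. The running time follows from one count: in dimension $D$, at most $(j+1)^D$ nodes of depth $j$ are entered. There are no auxiliary problems for choosing a side, and degenerate, infeasible and unbounded instances need no separate argument. We obtain the same bound as [10] and make no claim about the constants.

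Several ingredients are borrowed. Lemma 2 is Megiddo's search lemma [8], in the iterated form used by Clarkson [4] and Dyer [6]. Discarding dominated pieces and adding up the resulting linear terms follows Zemel [14], and our cuts are of Kelley's type [7]. Norton, Plotkin and Tardos [9] and Cohen and Megiddo [5] optimize by simulating an evaluation algorithm, with recursion on hyperplanes. Ashur and Har-Peled [1] use the fact that a convex region which misses the walls of a cutting lies in one cell. A randomized approach to related implicit programs appears in [3]. Our contribution is the traversal and node count of Section 2.2, which take the place of the oracle.

Time is measured in arithmetic operations and comparisons on real numbers. We use only two standard tools. A median of $m$ numbers can be found in $O(m)$ time [2]. Fourier–Motzkin elimination [12, Section 12.2] tests a system of weak and strict linear inequalities for feasibility, and solves a linear program, in time polynomial in the number of inequalities when the number of variables is fixed. (Eliminating a variable at most squares that number.)

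Section 2 presents the algorithm and applies it to linear functions and to $k$-centrum location. Section 3 treats ordered medians.

## 2. A branch and bound algorithm

Write $(a)_+=\max(a,0)$. For $y\in\mathbb{R}^n$, let $\theta_1(y)\ge\dots\ge\theta_n(y)$ be the components of $y$ in sorted order, and put $\Theta_k(y)=\theta_1(y)+\dots+\theta_k(y)$. We begin with a known identity [10,11].

**Lemma 1.** $\displaystyle \Theta_k(y)=\min_{t\in\mathbb{R}}\Big(kt+\sum_{i=1}^n (y_i-t)_+\Big)$.

**Proof.** For every $t$,
$$\Theta_k(y)=kt+\sum_{i=1}^k(\theta_i(y)-t)\le kt+\sum_{i=1}^n(y_i-t)_+,$$
and equality holds at $t=\theta_k(y)$. $\square$

The lemma turns our objective into a sum of simple convex functions, so we work with such sums. A *term* is the maximum of at most $s$ given affine functions on $\mathbb{R}^D$, called its *pieces*.

**Theorem 1.** *Fix $D$ and $s$. Let $f$ and $\varphi$ be sums of terms, with $N$ terms in all. Then*
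$$v^*=\inf\{f(z): z\in\mathbb{R}^D,\ \varphi(z)\le 0\}\in[-\infty,+\infty]$$
*can be computed deterministically in $O(N)$ time, together with a minimizer if $v^*$ is finite.*

Section 2.1 constructs the tree, and Section 2.2 searches it. We may assume that $N\ge2$.

### 2.1. Evaluating the functions by sign questions

In this subsection $z$ is an arbitrary point, accessible only through *questions*. A question names a function $h$, and the answer is the sign ($-$, $0$ or $+$) of $h(z)$.

**Lemma 2.** *Fix $r\ge1$ and $\varepsilon>0$. Given $m$ linear forms on $\mathbb{R}^r$, one can find the signs at $z$ of all but at most $\varepsilon m$ of them in $O(m)$ time, with $O(1)$ questions about linear forms.*

**Proof.** We use induction on $r$. For $r=1$, ask for the sign of $z_1$. Let $r\ge2$. The forms that do not involve $z_1$ are handled by induction. After scaling, we may therefore assume that every form has coefficient $1$ on $z_1$. It is enough to find a quarter of the signs, since this step can be repeated on the remaining forms a constant number of times.

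Let $a(h)$ be the coefficient of $z_2$ in $h$, and let $\mu$ be a median of these coefficients. Split the forms into $\lceil m/2\rceil$ pairs $(h,h')$ with $a(h)\le\mu\le a(h')$, pairing a median form with itself if $m$ is odd. For each pair choose $\lambda\in[0,1]$ with $(1-\lambda)a(h)+\lambda a(h')=\mu$, and set
$$u=(1-\lambda)h+\lambda h',\qquad w=h'-h.$$
All the $u$'s are forms in the $r-1$ variables $z_1+\mu z_2,z_3,\dots,z_r$, and all the $w$'s are forms in $z_2,\dots,z_r$. Apply the induction hypothesis to each family with $\varepsilon=1/4$. For at least half of the pairs we learn the signs of both $u(z)$ and $w(z)$. Now
$$h=u-\lambda w,\qquad h'=u+(1-\lambda)w.$$
If $u(z)w(z)\le0$, the first equation gives the sign of $h(z)$. Otherwise the second gives the sign of $h'(z)$. This yields at least $m/4$ signs. $\square$

Affine functions of $z\in\mathbb{R}^D$ are linear forms in $(z,1)$, so the lemma applies to them as well.

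We evaluate $f$ and $\varphi$ in rounds. In each round, form the differences of all pairs of pieces within each remaining term, and apply Lemma 2 to these differences with $\varepsilon=1/(2s^2)$. For at least half of the remaining terms we learn the signs of all their differences, and hence a piece that is largest at $z$. Remove each such term and add that piece to a running affine sum, one sum for $f$ and one for $\varphi$. Stop when no terms remain.

Each round asks at most $q$ questions, where $q\ge1$ depends only on $D$ and $s$. Round $i=0,1,\dots$ starts with at most $N/2^i$ terms and takes $O(N/2^i)$ time and space. The $j$th answer is received in a round $i\ge j/q-1$.

View this procedure as a ternary tree, whose nodes of depth $j$ are the sequences of $j$ answers. We denote a node and its *cell*, the set of points that give those answers, by the same letter $C$. A cell is convex, being defined by linear equations and strict inequalities. Nodes with nonempty cells have the following properties.

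**(A)** Their depth is $O(\log N)$. At a node of depth $j$, it takes $O(2^{-j/q}N)$ time to run the procedure until it asks its next question or stops, and to copy its state.

**(B)** At a leaf $C$, the two running sums are affine functions $f_C\le f$ and $\varphi_C\le\varphi$ on all of $\mathbb{R}^D$. Both inequalities are equalities on $C$, and by continuity on its closure $\overline C$.

### 2.2. Searching the tree

We maintain a convex set $U$ of points not yet ruled out, stored as a list of linear inequalities. Initially $U=\mathbb{R}^D$. We call the following routine at the root, generating nodes only as they are needed.

> **Search**$(C)$
>
> 1. If $C\cap U=\emptyset$, return. Otherwise we say that $C$ is *entered*.
> 2. If $C$ is a leaf, solve the linear program
> $$v_C=\inf\{f_C(z): z\in\overline C,\ \varphi_C(z)\le0\},$$
> and replace $U$ by $U\cap\{z:\varphi_C(z)\le0,\ f_C(z)<v_C\}$.
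> 3. If instead $C$ asks about $h$, search its children $C\cap\{h=0\}$, $C\cap\{h<0\}$ and $C\cap\{h>0\}$, in this order.

In step 2 the cell is nonempty, so $\overline C$ is obtained by making its strict inequalities weak. The value $v_C$ may be $\pm\infty$, in which case $f_C(z)<v_C$ is always true or always false. The algorithm outputs the least $v_C$, together with the solution of the corresponding linear program if that value is finite.

The set $U$ only shrinks, and
$$C\cap U=\emptyset\quad\text{once Search}(C)\text{ has returned.}\tag{1}$$
For an entered leaf this follows from the definition of $v_C$. For any other entered node it follows by induction, since the children partition $C$.

**Lemma 3.** *At most $(j+1)^D$ nodes of depth $j$ are entered.*

**Proof.** Suppose that $C$ is entered and asks about $h$. Once its zero child has been searched, (1) shows that $h$ has no zero on the convex set $C\cap U$. So $h$ has constant sign there, and at most one of the other two children is entered.

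Call $C$ a *fork* if two of its children are entered. One of them is then the zero child. Moreover, $h$ vanishes on part of $C$ but not on all of it, so the zero child has smaller dimension than $C$. Hence a path from the root to an entered node takes the zero child of a fork at most $D$ times.

The set of depths at which it does so determines the path, because at every other step only one entered child is available. A set of $j$ depths has at most $(j+1)^D$ subsets of size at most $D$. $\square$

**Proof of Theorem 1.** By (B), $v_C$ is the infimum of $f$ over the feasible points of $\overline C$, so $v_C\ge v^*$. If $v_C$ is finite, the linear program supplies a feasible point with that value of $f$.

Conversely, (1) applied to the root shows that every point $z$ is removed from $U$ at some leaf $C$. If $z$ is feasible, then $\varphi_C(z)\le\varphi(z)\le0$. It must therefore have been removed by the other inequality, which gives $f(z)\ge f_C(z)\ge v_C$. Thus the least $v_C$ equals $v^*$.

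By (A) and Lemma 3, generating the nodes takes time
$$O\Big(N\sum_{j\ge0}(j+1)^D\,2^{-j/q}\Big)=O(N).$$
Also by (A) and Lemma 3, only $O(\log^{D+1}N)$ nodes are entered. Steps 1 and 2 are therefore executed $O(\log^{D+1}N)$ times, each time on $O(\log^{D+1}N)$ constraints in $D$ variables. By Fourier–Motzkin elimination, their total cost is $(\log N)^{O(1)}=O(N)$. $\square$

### 2.3. Minimizing the sum of the k largest linear functions

Write $Q=\{x: c_l(x)\le0,\ l=1,\dots,p\}$ with the $c_l$ affine, and define
$$f(x,t)=kt+\sum_{i=1}^n(g_i(x)-t)_+,\qquad \varphi(x,t)=\sum_{l=1}^p(c_l(x))_+.\tag{2}$$
Then $\varphi(x,t)\le0$ exactly when $x\in Q$. By Lemma 1, $\min_t f(x,t)=\Theta_k(g_1(x),\dots,g_n(x))$. Theorem 1 with $D=d+1$, $s=2$ and $N=n+p+1$ now gives the main result of [10].

**Corollary 1.** *For fixed $d$ and any $1\le k\le n$, there is a deterministic $O(n+p)$ time algorithm that minimizes the sum of the $k$ largest of $n$ affine functions over an intersection of $p$ closed half-spaces in $\mathbb{R}^d$, or reports that the problem is infeasible or unbounded. The implied constant depends only on $d$.*

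### 2.4. Solving the k-centrum location problem

In this problem $g_i(x)=w_i\|x-x^i\|$, for given points $x^i\in\mathbb{R}^d$ and weights $w_i\ge0$. For the $l_1$ norm, $g_i$ is a maximum of $2^d$ affine functions, and for the $l_\infty$ norm it is a maximum of $2d$. So $(g_i(x)-t)_+$ is a term with $s=2^d+1$ or $s=2d+1$, and Theorem 1 applies to (2) unchanged. For fixed $d$ and any $k$, both $k$-centrum problems are solved over $Q$ in $O(n+p)$ time.

## 3. Related problems and extensions

The remaining linear time result of [10] concerns the ordered median objective $\Lambda(y)=\sum_{i=1}^n\lambda_i\theta_i(y)$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$ take at most $\rho$ distinct values. Put $\lambda_{n+1}=0$ and $K=\{k:\lambda_k>\lambda_{k+1}\}$. Then $|K|\le\rho$ and $\Lambda=\sum_{k\in K}(\lambda_k-\lambda_{k+1})\Theta_k$. By Lemma 1, minimizing $\Lambda(g_1(x),\dots,g_n(x))$ over $Q$ amounts to minimizing
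$$\sum_{k\in K}(\lambda_k-\lambda_{k+1})\Big(kt_k+\sum_{i=1}^n(g_i(x)-t_k)_+\Big)$$
over $x\in Q$ and real $t_k$, $k\in K$.

For the functions $g_i$ of Sections 2.3 and 2.4, this is an instance of Theorem 1 with $D\le d+\rho$ and $N\le\rho(n+1)+p$. It is therefore solved in $O(n+p)$ time when $d$ and $\rho$ are fixed. The centdian problem is the case $\rho\le2$. Our argument gives no linear bound when $d$ or $\rho$ is allowed to grow.
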